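# Rigidity and Universality of Closed-Form Sensitivities for Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of a moment of a probabilistic loop can have an exponential polynomial closed form although the moment has none. We ask whether differentiation can create a closed form, or can only delete a parameter-independent summand that hides one. We consider polynomial loops with finite-valued branching and one rationally occurring parameter, and show that the answer depends on the distributions they draw from.

Differentiation creates nothing for finitely supported, Normal, Laplace, Exponential, Gamma and Poisson distributions. This remains true if we add Beta$(a,b)$ distributions with rational $a,b$ whose fractional parts, taken in $(0,1]$, sum to at most $1$. For all these loops, sensitivity recurrences are complete up to a moment-preserving replacement of the loop. With a Uniform distribution, or with any other rational Beta distribution together with Beta$(\frac12,\frac12)$, every C-finite sequence of polynomials is a sensitivity. Some of these sensitivities cannot be obtained by sensitivity recurrences from any loop.

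## 1 Introduction

Probabilistic loops model stochastic systems whose constants are often known only approximately. The effect of such a constant $p$ on a variable $x$ after $n$ iterations is measured by the sensitivity $\partial_p\mathbb E(x_n)$.

Moosbrugger, Müllner and Kovács [11] observed that a sensitivity can have a closed form even if the moment has none, and introduced *sensitivity recurrences* to compute it. The tool Polar uses this method for sensitivities of unsolvable loops [10]. The method is guaranteed to work when the non-linear part of a loop ignores $p$ and enters only additively, so that differentiation removes it. This restriction is syntactic, and one might expect other loops to have closed-form sensitivities for subtler reasons.

*In this paper, we ask whether deleting a $p$-independent summand is the only way in which differentiation can produce a closed form.*

```
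x, y, d = 1, 1, 0                      u = Uniform(0,1)
while ⋆:                               x = p
  d = (x-y)^2 {1/2} (x-y)^2 + 1        while ⋆:
  y = p*y                                x = p*u*x
  x = y + d                            end
end
            (a)                                (b)
```

**Fig. 1.** Two loops for which $\partial_p\mathbb E(x_n)$ has a closed form and $\mathbb E(x_n)$ has none. The sensitivities are $np^{n-1}$ in (a) and $p^n$ in (b).

**Two kinds of closed forms.** Sensitivity recurrences fail on both loops of Figure 1. In Fig. 1a, we have $\mathbb E(x_n)=p^n+\mathbb E(d_n)$. The second summand grows doubly exponentially, but it does not depend on $p$. Replacing `x-y` by `d` reveals this, and the method then succeeds.

In Fig. 1b, we have $\mathbb E(x_n)=p^{n+1}/(n+1)$. Here differentiation cancels a denominator, and we show that no rewriting helps. We also show that no loop built from coin flips and Normal draws, however non-linear, has the sensitivity $p^n$. The obstruction is arithmetic: it concerns the primes in the denominators of moments.

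**Our contributions.** For the loop model of Section 2.1, we prove the following.

- We characterize the moments that sensitivity recurrences can handle after a moment-preserving replacement of the loop. They are the sums of a closed form and a $p$-independent sequence (Theorem 1).
- Under an arithmetic condition on the distributions, every moment with a closed-form sensitivity is such a sum (Theorem 2). Non-linear dependencies are unrestricted.
- We give a dichotomy for all sets of standard distributions that contain Beta$(\frac12,\frac12)$, with Beta parameters assumed rational. Either Theorem 2 applies, or every C-finite sequence of polynomials is a sensitivity (Theorem 3).

## 2 Preliminaries

We write $\partial$ for $\partial_p$ and $(a)_k$ for $a(a+1)\cdots(a+k-1)$. The number $\langle a\rangle$ is the element of $(0,1]$ congruent to $a$ modulo $1$. In particular, $\langle a\rangle=1$ for integers $a$. The letter $\ell$ always denotes a prime.

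### 2.1 Probabilistic Loops and Their Distributions

We use the syntax of [11,12]. A *loop* consists of an initialization and a body that is repeated forever. Both are built from polynomial assignments, probabilistic choices, if-statements, and independent draws from distributions that do not depend on program variables.

There is one parameter $p$, ranging over a non-empty open interval $I$. Let $\mathcal R\subset\mathbb R(p)$ be the ring of rational functions without poles in $I$. Throughout, we assume:

- All coefficients, choice probabilities and moments of distributions lie in $\mathcal R$.
- Branching conditions do not contain $p$, and their variables range over a finite set independent of $p$.

For every monomial $M$ in the program variables, the moment $\mathbb E(M_n)$ then lies in $\mathcal R$.

A *library* is a set of distributions. A loop is *over* a library if it draws only from that library; probabilistic choices are always allowed. The *standard* distributions are:

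- finitely supported, Normal, Laplace, Exponential, Gamma and Poisson distributions with parameters in $\mathcal R$;
- Uniform$(a,b)$ with real $a<b$;
- Beta$(a,b)$ with positive rational $a,b$, whose $k$th moment is $(a)_k/(a+b)_k$.

We call Beta$(\frac12,\frac12)$ the *arcsine* distribution.

### 2.2 C-finite Sequences

A sequence $s_n\in\mathbb R(p)$ is *C-finite*, or *has a closed form*, if for large $n$ it satisfies a non-trivial homogeneous linear recurrence with coefficients in $\mathbb R(p)$. This is equivalent to each of the following [6]:

- The series $\sum_n s_nt^n$ lies in $\mathbb R(p,t)$.
- For large $n$, we have $s_n=\sum_jP_j(n)\lambda_j^n$, with distinct non-zero $\lambda_j$ and non-zero polynomials $P_j$ over the algebraic closure of $\mathbb R(p)$. This representation is unique.

We use a standard form of Fatou's lemma.

**Lemma 1 (Linear Realization).** *Let $R$ be $\mathbb R[p]$ or $\mathcal R$. Every C-finite sequence with terms in $R$ can be written as $u^{\mathsf T}B^ny_0$, where the matrix $B$ and the vectors $u,y_0$ have entries in $R$.*

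*Proof.* Allowing zero coefficients, we may assume that a monic recurrence of some order $e$ holds for all $n\ge0$. Its solutions with all terms in $R$ form a shift-invariant module that embeds in $R^e$. This module is free, because $R$ is a principal ideal domain. Express the shift, the given sequence and evaluation at $0$ in a basis. ∎

### 2.3 Sensitivity Recurrences

The *moment recurrence* of a monomial $M$ has the form $\mathbb E(M_{n+1})=\sum_ic_i\,\mathbb E(W^{(i)}_n)$, with monomials $W^{(i)}$ and non-zero $c_i\in\mathcal R$. Its derivative is the *sensitivity recurrence*
$$\partial\mathbb E(M_{n+1})=\sum_i(\partial c_i)\,\mathbb E(W^{(i)}_n)+c_i\,\partial\mathbb E(W^{(i)}_n).$$
A monomial is *$p$-independent* if no chain of syntactic dependencies leads from its variables to $p$. Its moments are then real numbers.

We refer to Algorithm 1 of [11] as SR. Starting from $M$, it builds sensitivity recurrences and deletes two kinds of terms: sensitivities of $p$-independent monomials, and moments with coefficient $\partial c_i=0$. It adds recurrences for all remaining terms until the system is closed. If SR terminates, then $\partial\mathbb E(M_n)$ is C-finite.

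A variable is *defective* if it depends non-linearly on itself. Besides finite-valued branching, the termination criterion [11, Theorem 2] requires:

- **(S1)** Every defective variable is $p$-independent.
- **(S2)** Every dependency on a defective variable is $p$-free, that is, it involves no coefficient, cofactor, probability or branching condition that depends on $p$.

## 3 Closed-Form Sensitivities

We first name the behavior of Fig. 1a.

**Definition 1 (Split Sequence).** A sequence $f_n\in\mathbb R(p)$ *splits* if $f_n=g_n+w_n$, where $g_n$ is C-finite and $w_n$ is an arbitrary sequence of real numbers.

**Example 1.** The derivative of a split sequence is C-finite, because
$$\partial\big(P(n)\lambda^n\big)=\Big(\partial P(n)+nP(n)\frac{\partial\lambda}{\lambda}\Big)\lambda^n .$$
The formula also shows that, in this derivative, every $\lambda$ with $\partial\lambda\ne0$ carries a polynomial of degree at least one. Hence no split sequence has derivative $p^n$, and the moment in Fig. 1b does not split.

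To test for splitting, put $F=\sum_nf_nt^n$ and work in the field $\mathbb R(p)((t))$, on which $\partial$ acts coefficientwise. Suppose that $\partial f_n$ is C-finite. Hermite reduction of the rational function $\partial F$ with respect to $p$ gives
$$\partial F=\partial G+\frac UV, \tag{1}$$
where $G\in\mathbb R(p,t)$, $U,V\in\mathbb R(t)[p]$, $V$ is squarefree, and $\deg_pU<\deg_pV$.

**Lemma 2 (Residue Criterion).** *If $U=0$ in (1), then $f_n$ splits.*

*Proof.* We have $\partial(F-G)=0$, so all coefficients of $F-G$ are real numbers. The coefficients of the Laurent expansion of $G$ form a C-finite sequence. ∎

### 3.1 The Reach of Sensitivity Recurrences

Whether SR terminates depends on how a loop is written. Allowing the loop to be replaced yields a property of the moment alone.

**Theorem 1 (Reach of SR).** *Let $\mathcal P$ be a loop, $M$ a monomial, $f_n=\mathbb E(M_n)$ and $p_0\in I$. The following are equivalent.*

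1. *The sequence $f_n$ splits.*
2. *The sequence $f_n(p)-f_n(p_0)$ is C-finite.*
3. *There are a loop $\mathcal Q$ and a monomial $M'$ on which SR terminates, with $\mathbb E(M'_n)=f_n$ for all $n$.*

*In this case, $\mathcal Q$ can be chosen to satisfy (S1) and (S2).*

*Proof.* (1 ⇒ 2) Write $f_n=g_n+w_n$, and take a recurrence for $g_n$ whose coefficients are polynomials without a common factor. They do not all vanish at $p_0$, so $g_n(p_0)$ is C-finite. Hence so is $f_n(p)-f_n(p_0)=g_n(p)-g_n(p_0)$.

(2 ⇒ 3) By Lemma 1, $f_n(p)-f_n(p_0)=u^{\mathsf T}B^ny_0$ over $\mathcal R$. Let $\mathcal Q$ run a copy of $\mathcal P$ with $p$ replaced by $p_0$. Add fresh variables $y$, initialized to $y_0$ and updated by $y=By$. End both the initialization and the body with $o=M+u^{\mathsf T}y$. Then $\mathbb E(o_n)=f_n$.

All defective variables belong to the copy, which does not mention $p$. The copy is read only through the term $M$, with coefficient $1$. This gives (S1) and (S2). On input $o$, SR deletes all monomials of the copy and visits only $o$ and the variables $y$, so it terminates.

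(3 ⇒ 1) The claim is trivial if $M'$ is $p$-independent. Otherwise, consider the finitely many monomials whose sensitivity recurrences SR builds, and let $\mathbf m_n$ be the vector of their moments. Each monomial in their moment recurrences is either one of them or $p$-independent. Therefore
$$\mathbf m_{n+1}=B\mathbf m_n+C\mathbf w_n,$$
with matrices $B,C$ over $\mathbb R(p)$ and real vectors $\mathbf w_n$. It follows that
$$\sum_n\mathbf m_nt^n=(1-tB)^{-1}\Big(\mathbf m_0+tC\sum_n\mathbf w_nt^n\Big).$$
Thus $F$ lies in $\mathbb K(p)$, where $\mathbb K=\mathbb R((t))$ and $p$ is transcendental over $\mathbb K$.

Since SR terminates, (1) applies. Now $U/V=\partial(F-G)$ is the derivative of a rational function over $\mathbb K$, so it has no simple pole. As $V$ is squarefree and $\deg_pU<\deg_pV$, this forces $U=0$. Lemma 2 completes the proof. ∎

### 3.2 Sensitivities of Loops with Tame Distributions

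Every prime occurs in a denominator of the moments $1/(k+1)$ of Uniform$(0,1)$. We show that avoiding one arithmetic progression of primes already rules out the behavior of Fig. 1b.

**Definition 2 (Tameness).** A subset of $\mathbb R(p)$ is *tame* if, for some $N\ge1$, it lies in a ring generated by finitely many rational functions and the numbers $1/\ell$ with $\ell\not\equiv1\pmod N$. A sequence is tame if its set of terms is. A distribution is tame if its set of moments is.

A finite union of tame sets is tame, as one sees by multiplying the moduli. The ring generated by a tame set is also tame.

**Lemma 3 (Tame Moments).** *If a loop draws only from tame distributions, then the sequence $\mathbb E(M_n)$ is tame for every monomial $M$.*

*Proof.* Replace each branching condition by a real polynomial that interpolates its truth value. Replace each probabilistic choice by a vector of indicator variables, whose mixed moments are $0$, $1$ or choice probabilities.

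Then $M_n$ is a polynomial in independent draws and indicator vectors. For all $n$, its coefficients lie in the ring generated by the finitely many constants of the modified program. By independence, $\mathbb E(M_n)$ lies in the ring generated by these constants, the choice probabilities and the moments of finitely many tame distributions. ∎

**Theorem 2 (Rigidity).** *Let $\mathcal P$ be a loop that draws only from tame distributions, and let $M$ be a monomial. Then $\partial\mathbb E(M_n)$ has a closed form if and only if $\mathbb E(M_n)$ splits.*

*Proof.* One direction is Example 1. For the other, let $f_n=\mathbb E(M_n)$ and suppose that $U\neq0$ in (1). We derive a contradiction modulo a prime; Lemma 2 then gives the claim.

*Choosing the prime.* After cancelling common factors and clearing denominators, we have $U,V\in\mathbb R[p,t]$ and $\deg_pV\ge1$, and $V$ is coprime to $U\,\partial V$ in $\mathbb R(t)[p]$. Hence
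$$Q_1\,U\,\partial V+Q_2\,V=\delta \tag{2}$$
for some $Q_1,Q_2\in\mathbb R[p,t]$ and some non-zero $\delta\in\mathbb R[t]$. Write $G=G_1/G_2$ with $G_1,G_2\in\mathbb R[p,t]$.

By Lemma 3, there are a finitely generated ring $A\subset\mathbb R$, a monic $d\in A[p]$ and an $N\ge1$ such that every $f_n$ lies in
$$A'=A[p,1/d]\,[\,1/\ell':\ \ell'\text{ prime},\ \ell'\not\equiv1\bmod N\,].$$
Enlarge $A$ by all non-zero coefficients of $U,V,Q_1,Q_2,\delta,G_1,G_2$ and by their inverses.

Only finitely many primes are units in $A$. Indeed, the Nullstellensatz gives a homomorphism $A\to\overline{\mathbb Q}$, and its image is integral over $\mathbb Z[1/m]$ for some $m$. By Dirichlet's theorem, some prime $\ell\equiv1\pmod N$ is therefore not a unit in $A$.

Let $k$ be the quotient of $A$ by a maximal ideal containing $\ell$. The map $A\to k$ extends to a homomorphism $A'\to k(p)$ that commutes with $\partial$. We denote it by a bar.

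*Reducing.* The polynomials $\bar V,\bar G_2,\bar\delta$ are non-zero, and $\deg_p\bar V\ge1$. Multiplying (1) by $VG_2^2$ gives an identity in $A'[[t]]$. We reduce it and divide again, obtaining
$$\bar U/\bar V=\partial\big(\bar F-\bar G_1/\bar G_2\big)\qquad\text{in }k(p)((t)).$$
In characteristic $\ell$, the operator $\partial^\ell$ is a derivation that annihilates $k$ and $p$. It thus vanishes on $k(p)$, and on $k(p)((t))$. Consequently $\partial^{\ell-1}(\bar U/\bar V)=0$.

Let $\rho$ be a root of $\bar V$ in an algebraic closure of $k(t)$. By (2), $\bar U/\bar V$ has a simple pole at $\rho$, with some residue $r\ne0$. The expansion of $\partial^{\ell-1}(\bar U/\bar V)$ at $\rho$ then begins with $\pm(\ell-1)!\,r\,(p-\rho)^{-\ell}$. This term is non-zero, a contradiction. ∎

Theorems 1 and 2 combine as follows.

**Corollary 1 (Completeness up to Replacement).** *Let $\mathcal P$ draw only from tame distributions, and let $\partial\mathbb E(M_n)$ have a closed form. Then the exact change of $\mathbb E(M_n)$ between any $p_0\in I$ and $p$ has a closed form. Moreover, the same moment sequence is produced by a loop that satisfies (S1) and (S2) and on which SR terminates.*

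The hypothesis holds for many standard distributions.

**Lemma 4 (Tame Distributions).** *Every standard distribution that is neither Uniform nor Beta is tame. So is Beta$(a,b)$ for rational $a,b$ with $\langle a\rangle+\langle b\rangle\le1$.*

*Proof.* In the first case, the moments are polynomials with integer coefficients in finitely many quantities: support points and probabilities, or location, variance, shape, scale and mean.

For Beta$(a,b)$, let $c=a+b$ and let $N$ be a common denominator of $a$ and $b$. For $s\in\{a,c\}$ and an integer $q>N(c+1)$ with $q\equiv1\pmod N$, put
$$J_q(s)=\langle s\rangle q-s=\langle s\rangle(q-1)+(\langle s\rangle-s). \tag{3}$$
This is an integer in $[0,q)$.

Let $\ell>N(c+1)$ with $\ell\equiv1\pmod N$, and let $q=\ell^r$ with $r\geq1$. For an integer $j$, the $\ell$-adic valuation $v_\ell(s+j)$ is at least $r$ exactly if $j\equiv J_q(s)\pmod q$. Hence
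$$v_\ell\big((s)_k\big)=\sum_{r\ge1}\#\{0\le j<k:\ j\equiv J_{\ell^r}(s)\bmod\ell^r\}.$$
By assumption, $\langle c\rangle=\langle a\rangle+\langle b\rangle$, so $J_q(c)-J_q(a)=\langle b\rangle q-b>0$. Each summand for $a$ is therefore at least the corresponding summand for $c$. Thus $\ell$ divides the denominator of no moment $(a)_k/(c)_k$. The inverses of the finitely many primes up to $N(c+1)$ can be taken as generators. ∎

### 3.3 Sensitivities of Loops with Other Distributions

Tameness is only a sufficient condition for splitting. We now show that, for standard libraries containing the arcsine distribution, Lemma 4 marks the exact boundary.

**Definition 3 (Rigid and Universal Libraries).** A library is *rigid* if, in every loop over it, every moment with a closed-form sensitivity splits. It is *universal* if every C-finite sequence of polynomials $s_n\in\mathbb R[p]$ equals $\partial\mathbb E(x_n)$ for a variable $x$ of some loop over it.

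By Example 1, no library is both. By Theorem 1, a universal library produces closed-form sensitivities, such as $p^n$, that SR returns on no loop.

**Theorem 3 (Dichotomy).** *Let $\mathcal L$ be a library of standard distributions.*

1. *If $\mathcal L$ contains no Uniform distribution, and every Beta$(a,b)\in\mathcal L$ has $\langle a\rangle+\langle b\rangle\le1$, then $\mathcal L$ is rigid.*
2. *If $\mathcal L$ contains a Uniform distribution, then $\mathcal L$ is universal.*
3. *If $\mathcal L$ contains the arcsine distribution and some Beta$(a,b)$ with $\langle a\rangle+\langle b\rangle>1$, then $\mathcal L$ is universal.*

*In particular, every standard library containing the arcsine distribution is either rigid or universal.*

*Proof.* Part 1 follows from Theorem 2 and Lemma 4.

For part 2, write $s_n=u(p)^{\mathsf T}B(p)^ny_0(p)$ over $\mathbb R[p]$ by Lemma 1. In the initialization, obtain $X\sim\text{Uniform}(0,1)$ by rescaling a draw, and set $y=y_0(pX)$. In the body, set $y=B(pX)y$. End both with $x=p\,u(pX)^{\mathsf T}y$. Then
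$$\mathbb E(x_n)=p\int_0^1s_n(pz)\,dz=\int_0^ps_n(z)\,dz,$$
whose derivative is $s_n$.

For part 3, we produce the same integral $\sum_js_{n,j}\,p^{j+1}/(j+1)$, where $s_{n,j}$ are the coefficients of $s_n$. The difficulty is that a loop cannot divide by $j+1$. Lemma 6 (Appendix B) expresses the inverse of each large prime through a single Beta moment. Lemma 7 turns this into a fast division-free random procedure whose mean is the integral. Lemma 5 (Appendix A) compiles that procedure into a loop. ∎

**Example 2.** Together with the arcsine distribution, Beta$(\frac13,\frac13)$ and Beta$(\frac52,\frac72)$ give rigid libraries, whereas Beta$(\frac23,\frac23)$ and Beta$(2,5)$ give universal ones. So $p^n$ is a sensitivity of some loop using arcsine and Beta$(\frac23,\frac23)$ draws, but of no loop using arcsine and Beta$(\frac13,\frac13)$ draws.

## 4 Related Work

*Sensitivities and unsolvable loops.* The closest work is [11], which builds on the moment recurrences of [12]; see [10] for a recent account. It gives sufficient conditions for a closed-form sensitivity. Corollary 1 is a converse, and Theorem 3 shows where the converse fails. The method of [1] finds combinations of defective variables that have closed forms, but does not treat sensitivities. Papp and Ágoston [13] compute a recurrence for the derivative of a C-finite sequence of functions. Our question concerns the opposite direction.

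*Arithmetic of power series.* Pólya [14] proved that a univariate integer power series with a rational derivative is rational. Cantor [4] generalized this result, and Zannier [16] discusses André's extension to algebraic functions. These results differentiate in the series variable, whereas we differentiate in a parameter and must allow an arbitrary summand $w_n$. The proof of Theorem 2 adapts a classical argument from this area, that a simple pole has no antiderivative modulo a prime; see [2, Example 1.10].

The count in Lemma 4 is an instance of the known analysis of denominators of hypergeometric series [5,7]. The new point in Theorem 3 is that the failure of this integrality condition suffices to construct loops.

*Simulation techniques.* The appendices use several classical tools: constant term extraction (see, e.g., [3]), Newton iteration for power series [8], Vandermonde's convolution [9], and checking a computation by one equality of words, as in Post's correspondence problem [15].

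## 5 Conclusion

For loops with finite-valued branching and tame distributions, differentiation only uncovers closed forms that are already present in the moment. Any method that finds more closed-form sensitivities than SR on these loops can thus be viewed as a program transformation followed by SR. For universal libraries, including all that contain a Uniform distribution, no such transformation suffices.

Our results are structural: they do not decide whether a given sensitivity has a closed form. We also leave open whether the arcsine distribution can be dropped from part 3 of Theorem 3, and we do not classify Beta distributions with irrational parameters.

## A Appendix: Compiling Samplers into Loops

*Random points on the circle.* If $X$ has the arcsine distribution, then $\kappa=2X-1$ equals $\cos\theta$ with $\theta$ uniform on $[0,\pi]$. We call $Z=e^{\mathrm i\theta}$ a *circle draw*. For every integer $j$,
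$$\mathbb E(\operatorname{Re}Z^j)=[j=0]. \tag{4}$$
We store $\alpha+\alpha'Z$ as the pair of reals $(\alpha,\alpha')$. We have
$$Z^2=2\kappa Z-1,\qquad Z^{-1}=2\kappa-Z,\qquad \operatorname{Re}(\alpha+\alpha'Z)=\alpha+\alpha'\kappa.$$
Hence ring operations in $\mathbb R[Z,Z^{-1}]$ and taking real parts are polynomial assignments.

**Definition 4 (Sampler).** A *sampler* over a library $\mathcal L$ is a one-tape Turing machine with a fair coin and finitely many real registers, initially zero. A step may overwrite a register with a fresh draw from $\mathcal L$, or with a fixed polynomial over $\mathbb R[p]$ in the registers. The machine never branches on registers.

On input $n$ in binary, the machine must always halt, and the number of steps times the number of tape cells used must be $O(n+1)$. The sampler *estimates* $h_n$ if the final value of its first register has mean $h_n$.

**Lemma 5 (Compilation).** *Let $\mathcal L$ contain the arcsine distribution. If a sampler over $\mathcal L$ estimates $h_n$, then some loop over $\mathcal L$ has a variable $x$ with $\mathbb E(x_n)=h_n$ for all $n$.*

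*Proof.* First replace the tape by a queue over symbols $1,\dots,\beta-1$. The queue holds the current configuration, and each step is simulated by rotating it once. At the end, the queue is emptied. The resulting machine has a finite control and never reads from an empty queue.

Add a first phase that guesses the binary digits of an input $m$, most significant first and without leading zeros, and enqueues the initial configuration. Each $m\ge0$ arises from exactly one sequence of guesses. There is a constant $C$ such that every run with input $m$ halts within $C(m+1)$ steps.

*The loop.* The loop stores the control state and the registers, but not the queue. It makes two circle draws $Z,Z'$ in its initialization and has further variables $W,\zeta,\zeta',\xi,\eta$, all initially $1$. It simulates the machine as follows.

- A guess among $k$ options is a uniform choice, followed by $W=kW$.
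- Guessing the input digit $d$ also executes $\xi=\xi^2(Z')^d$.
- Enqueuing $d$ is replaced by $\zeta=\zeta^\beta Z^d$.
- Dequeuing is replaced by guessing a symbol $d$, executing $\zeta'=(\zeta')^\beta Z^{-d}$, and continuing as if $d$ had been read. If no transition applies, the control enters a non-halting sink.
- Coin flips and register instructions are unchanged. After halting, further steps do nothing.

The initialization simulates $C$ steps. The body simulates $C$ more steps and executes $\eta=\eta\,(Z')^{-1}$. Both end with
$$x=[\text{halted}]\cdot W\cdot\operatorname{Re}(\xi\eta)\cdot\operatorname{Re}(\zeta\zeta')\cdot r,$$
where $r$ is the first register. All branching is on the control state and on outcomes of finite choices.

*Its mean.* Fix $n$. Condition on the outcomes of all guesses and coin flips in the first $C(n+1)$ steps, and assume that they lead to halting. Then $W$ is fixed, and $Z$, $Z'$ and $r$ are independent.

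We have $\xi\eta=(Z')^{m-n}$, so by (4) the factor $\operatorname{Re}(\xi\eta)$ has mean $[m=n]$. The exponent of $Z$ in $\zeta\zeta'$ is the difference between the enqueued word and the dequeued word, read as numbers in base $\beta$. As no digit is zero, $\operatorname{Re}(\zeta\zeta')$ has mean $1$ if the words agree and mean $0$ otherwise.

If all dequeued symbols were guessed correctly, the words agree, because the queue ends empty. Otherwise, the run is a true run up to the first wrong guess. At that moment the queue is non-empty and begins with a different symbol, so the words differ.

Hence only true runs on input $n$ contribute, and all of these halt within $C(n+1)$ steps. On each of them, $W$ cancels the probability of the guesses and leaves that of the coin flips. Therefore $\mathbb E(x_n)=h_n$. ∎

## B Appendix: Proof of Theorem 3, Part 3

Fix rational $a,b>0$ with $\langle a\rangle+\langle b\rangle>1$. Let $c=a+b$, let $N$ be a common denominator of $a$ and $b$, and let $\mu_k=(a)_k/(c)_k$.

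For a prime $\ell>N(c+1)$, put $q=\ell^{\varphi(N)}$, where $\varphi$ is Euler's function. Then $q\equiv1\pmod N$, so (3) defines integers $K=J_q(a)$ and $J=J_q(c)$. Since $\langle c\rangle=\langle a\rangle+\langle b\rangle-1\le\langle a\rangle$ and $c>a$, we have
$$0\le J<K<q.$$
For $1\le i\le K$, the number $\gcd(i,q)$ divides $q/\ell$. Euclid's algorithm thus gives integers $\sigma_i,\tau_i$ of absolute value at most $q$ with $\sigma_ii+\tau_iq=q/\ell$. For $s\in\{a,c\}$, define
$$D_s(i)=\tau_i\binom{-\langle s\rangle q}{i}-\langle s\rangle\,\sigma_i\binom{-\langle s\rangle q-1}{i-1}.$$

**Lemma 6 (Inverting a Prime).** *With this notation,*
$$\frac1\ell=\mu_K\sum_{i=1}^K\binom{J}{K-i}D_c(i)-\sum_{i=1}^K\binom{K}{K-i}D_a(i). \tag{5}$$

*Proof.* From $1/\ell=\sigma_ii/q+\tau_i$ and $i\binom xi=x\binom{x-1}{i-1}$, we get
$$D_s(i)=\frac1\ell\binom{-\langle s\rangle q}{i}.$$
Apply Vandermonde's convolution to $-c=J-\langle c\rangle q$ and to $-a=K-\langle a\rangle q$. The terms with $i=0$ are $\binom JK=0$ and $\binom KK=1$, respectively. So the right-hand side of (5) equals
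$$\frac1\ell\left(\mu_K\binom{-c}{K}-\binom{-a}{K}+1\right).$$
The first two terms cancel, because $\binom{-s}{K}=(-1)^K(s)_K/K!$. ∎

**Lemma 7 (Sampling Antiderivatives).** *For every C-finite sequence $s_n\in\mathbb R[p]$, some sampler over the arcsine distribution and Beta$(a,b)$ estimates $\int_0^ps_n(z)\,dz$.*

*Proof.* Let $L=\log(n+2)$. All integers handled on the tape will have $O(L)$ bits. Call a quantity *cheap* if, given its arguments on the tape, a register value with that mean can be produced in $L^{O(1)}$ steps. We use three rules.

- Integers are loaded into registers by doubling and adding, and powers are computed by repeated squaring. Division by $N$ is multiplication by a constant.
- A sum or product of $O(L)$ cheap quantities is cheap: combine independent estimates in an accumulator.
- A sum of at most $2^k$ cheap quantities, with $k=O(L)$, is cheap: pad it with zeros, choose a random $k$-bit index, and multiply an estimate of that term by $2^k$.

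The rules are nested to a bounded depth, so finitely many registers suffice.

*Step 1: coefficients.* Suppose that $H\in\mathbb R[z]$ can be evaluated with $O(L)$ ring operations. For a circle draw $Z$, equation (4) shows that the mean of $\operatorname{Re}(Z^{-i}H(Z))$ is the coefficient of $z^i$ in $H$. This coefficient is therefore cheap.

By Lemma 1, $s_n(z)=u(z)^{\mathsf T}B(z)^ny_0(z)$ over $\mathbb R[z]$. Hence $\deg s_n=O(n+1)$, and repeated squaring shows that the coefficients $s_{n,j}$ are cheap.

*Step 2: binomial coefficients.* We show that $\binom xi$ is cheap for $x\in\frac1N\mathbb Z$ and $i\ge0$. Define polynomials by $Y_0=1$ and
$$\varepsilon_k=1-(1+z)Y_k^N,\qquad Y_{k+1}=Y_k\,(1+\varepsilon_k/N).$$
Then $\varepsilon_0=-z$, and
$$1-\varepsilon_{k+1}=(1-\varepsilon_k)(1+\varepsilon_k/N)^N\equiv1\pmod{\varepsilon_k^2}.$$
So $z^{2^k}$ divides $\varepsilon_k$. Since $Y_k(0)=1$, it follows that $Y_k\equiv(1+z)^{-1/N}\pmod{z^{2^k}}$.

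Write $x=d-e/N$ with natural numbers $d,e$ of $O(L)$ bits, and take the least $k$ with $2^k>i$. Then $\binom xi$ is the coefficient of $z^i$ in $(1+z)^dY_k^e$, and Step 1 applies.

*Step 3: inverses of primes.* Let $\ell=O(n+1)$ be prime. If $\ell\le N(c+1)$, then $1/\ell$ is one of finitely many constants. Otherwise, use (5). As $N$ is fixed, $q$ has $O(L)$ bits. The moment $\mu_K$ is estimated by $X^K$ with $X\sim\text{Beta}(a,b)$, and both sums are cheap by Step 2. So $1/\ell$ is cheap.

*Step 4: inverses of integers.* Suppose that the prime factorization $m=\prod_\nu\ell_\nu^{e_\nu}$ of a positive integer $m=O(n+1)$ is on the tape. Euclid's algorithm gives integers $\gamma_0,\gamma_\nu$ of $O(L)$ bits with
$$\frac1m=\gamma_0+\sum_\nu\gamma_\nu\Big(\frac1{\ell_\nu}\Big)^{e_\nu}.$$
Since $\sum_\nu e_\nu=O(L)$, Step 3 shows that $1/m$ is cheap.

*Step 5: the integral.* We have
$$\int_0^ps_n(z)\,dz=\sum_js_{n,j}\cdot p^{j+1}\cdot\frac1{j+1}.$$
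Choose $k$ with $\deg s_n<2^k=O(n+1)$, and draw a uniform $j<2^k$. Factor $j+1$ by trial division. Output $2^kp^{j+1}$ times independent estimates of $s_{n,j}$ and $1/(j+1)$. The output has the required mean.

The procedure takes $\sqrt{n+1}\,L^{O(1)}$ steps and uses $L^{O(1)}$ tape cells. The product of these bounds is $O(n+1)$, so the procedure is a sampler. ∎

By Lemmas 5 and 7, some loop over the arcsine distribution and Beta$(a,b)$ has a variable $x$ with $\mathbb E(x_n)=\int_0^ps_n(z)\,dz$. Its sensitivity is $s_n$, which proves part 3 of Theorem 3. ∎
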